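# Slowly Changing Bandits are Efficient for Discounted MDPs When Paced: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Reyzin and Yu reduce learning in an ergodic, fast-mixing discounted MDP to adversarial bandits by giving every state its own slowly changing bandit learner. We show that their main theorem is false as printed: on a fixed two-state MDP, a bandit algorithm that meets all its hypotheses incurs linear regret. We then replace one component of the reduction, the wrapper that passes delayed returns to the bandit. With this change the theorem holds for the same MDPs and the same bandit algorithms, with a smaller bound, and follows from three short lemmas. We illustrate the result with Exp3.

## 1 Introduction

An appealing way to learn in a Markov decision process (MDP) is to let a separate bandit algorithm choose the actions in each state, and to reward it with the discounted return that follows. The main theorem of Kash, Reyzin and Yu (2024, Section 5.6), henceforth KRY, states that this works in a black-box manner. If the bandit algorithm has regret $\tilde O(f(A)\sqrt T)$ and its action distribution moves by at most $c_T$ per round, the expected regret in the MDP is stated to be

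$$
\tilde O\left(\frac{H^{2.5}Sf(A)}{(1-\gamma)\beta}\sqrt T+\frac{\tau^2H^4S(S+A)}{(1-\gamma)^2\beta^3}\,c_TT\right). \tag{1}
$$

The parameters are defined in Sections 3 and 4. The published argument tracks state distributions, compares observed with unobserved regret, bounds moments of return times, and passes to an augmented MDP. This raises a question: *does (1) have a short, direct proof?*

It does, but only after a correction. **We do not prove the theorem for KRY's exact algorithm, because that statement is false** (Proposition 1). A bandit that is updated at every visit controls a sum of advantages weighted by visit frequency. The MDP regret depends on the unweighted sum, and advantages can have either sign.

We therefore let each bandit learn from the same number of visits in every block of time. The outer algorithm, the assumptions and the regret are those of KRY. As in their reduction, the learners exchange no information and know neither $\beta$ nor $\tau$. Theorem 5 gives

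$$
\tilde O\left(\frac{H^{2}Sf(A)}{(1-\gamma)\beta}\sqrt T+\frac{\tau H^2S^2}{(1-\gamma)^2\beta}\,c_TT\right), \tag{2}
$$

which implies (1) for all parameter values. The whole proof is in Section 5. It uses none of KRY's lemmas and none of the four devices listed above. The appendix serves only to show that a correction is necessary.

## 2 Related Work

The framework and the target bound are due to KRY. We know of no other proof of their theorem and no earlier counterexample. The closest precedent for our correction is MDP-OOMD (Wei et al., 2020), which updates a bandit in every state once per episode. It treats average reward, uses a particular mirror descent learner, and sets a common episode length from known mixing and hitting times. Ju and Lan (2025) avoid such knowledge in policy mirror descent by using data-dependent rollout lengths. In our reduction the bandit is arbitrary, and each state finds its own block length by the standard doubling trick.

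Per-state learners and slowly changing policies come from online MDPs (Even-Dar et al., 2009; Neu et al., 2010). Jonckheere et al. (2023) give a black-box reduction in which an oracle supplies the value functions. Our three lemmas are versions of familiar tools, and we prove each in full. They are the performance difference lemma (Kakade and Langford, 2002), a simulation lemma in the spirit of Kearns and Singh (2002), and a consequence of the average-cost optimality inequality (Puterman, 1994).

**Additional Related Works.** Uneven update frequencies are known to break greedy Monte Carlo control (Bertsekas and Tsitsiklis, 1996, Example 5.12; Chen, 2026; Oliviers and Vinnicombe, 2026), whereas uniform updates give convergence (Tsitsiklis, 2002). Proposition 1 is an analogue for no-regret learners on a single trajectory. Its learner follows a script until a regret test fails, a folklore device from learning in games (see Monnot and Piliouras, 2017).

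## 3 Preliminaries

### 3.1 Discounted MDPs and Regret

The MDP has $S$ states, $A$ actions, an unknown kernel $P$, unknown random rewards in $[0,1]$, and discount $\gamma\in[0,1)$. Round $t$ has state $s_t$, action $a_t$ and reward $r_t$. We write $\mathcal F_t$ for the history up to and including $s_t$. The number of rounds $T\ge2$ is known.

**Policies.** A policy $\pi$ assigns an action distribution to each state. Its transition matrix is $P^\pi$, and its discounted value functions are $V^\pi,Q^\pi\in[0,\frac1{1-\gamma}]$. The distance between policies is $\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. We fix a deterministic optimal policy $\pi^*$, with value $V^*$.

**Regret.** Let $\pi_t$ be the policy in round $t$, and write $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. Then

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V^*(s_t)-V_t(s_t)\big].$$

### 3.2 Assumptions

Both assumptions are KRY's.

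**Assumption 1.** There is $\beta>0$ such that the stationary distribution of every policy satisfies $\mu^\pi(s)\ge\beta$ for all $s$.

**Assumption 2.** There is $\tau\ge1$ such that $\|(d-d')P^\pi\|_1\le e^{-1/\tau}\|d-d'\|_1$ for all policies $\pi$ and state distributions $d,d'$.

### 3.3 Slowly Changing Bandits

A bandit algorithm BASE maps its past actions and rewards to a distribution $p_k$. An adversary who sees the past chooses $y_k\in[0,1]^A$. BASE then draws $a_k\sim p_k$ and observes $y_k(a_k)$. We say that BASE has *regret $R_T$* and *rate $c_T$* if, against every adversary,

$$\max_a\ \mathbb E\sum_{k=1}^T\big[y_k(a)-y_k(a_k)\big]\le R_T\qquad\text{and}\qquad\|p_{k+1}-p_k\|_1\le c_T\ \text{ for all }k.$$

The adversary is adaptive, as it must also be for KRY, since returns in the MDP depend on the learner's earlier actions. The regret bound holds for a game stopped early as well, because the adversary may set all remaining rewards to zero. We take $f(A)\ge1$ when writing $R_T=\tilde O(f(A)\sqrt T)$.

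## 4 A Black-Box Algorithm

Let $H$ be the least positive integer with $\gamma^H\le(1-\gamma)/\sqrt T$, and let $\bar G_t=\sum_{i=0}^H\gamma^ir_{t+i}$. We keep KRY's outer algorithm.

> **Algorithm 1 (MAIN).** Create a learner $\mathrm{LOCAL}_s$ for each state $s$, and let $\pi_t(\cdot|s)$ be its distribution in round $t$. In round $t$, play $a_t\sim\pi_t(\cdot|s_t)$. At the end of round $t+H$, send $\bar G_t$ to $\mathrm{LOCAL}_{s_t}$.

LOCAL is a wrapper around BASE that deals with the delay. Returns are multiplied by $1-\gamma$ before they reach BASE, so that they lie in $[0,1]$.

### 4.1 The Round-Robin Wrapper

Following Joulani et al. (2013), KRY keep $H+1$ copies of BASE in each state. Round $t$ is played by copy $t\bmod(H+1)$ of state $s_t$, which later receives the return.

**Proposition 1.** *There is a fixed two-state MDP satisfying Assumptions 1 and 2, and a BASE with $R_T=O(\sqrt T\log^3T)$ and $c_T=O(1/\sqrt T)$, such that MAIN with the round-robin wrapper has $\mathbb E\,\mathrm{Regret}(T)=\Omega(T)$.*

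On this instance (1) is $\tilde O(\sqrt T)$. The proof is in Appendix A. The step of KRY's argument that it targets is the bound on unobserved regret (their Section 5.3.2 and Appendix H). There, the inequality "expected time between visits $\le1/\beta$" is multiplied by an advantage that may be negative.

### 4.2 The Paced Wrapper

Our wrapper runs one copy of BASE at a time. Like the round-robin wrapper, it sees only the round number and its own visits, actions and returns. Set

$$C=c_TT+2S\log_2T,\qquad K=1+\big\lfloor(1-\gamma)R_T/C\big\rfloor .$$

> **Algorithm 2 (paced $\mathrm{LOCAL}_s$).** Start a copy of BASE and set $B=K(H+1)$. Repeat:
>
> 1. Take the next $B$ rounds as a *block*, and let $e$ be its last round. At every visit to $s$, play from BASE's current distribution.
> 2. Call a visit in round $t$ a *pull* if the block has fewer than $K$ pulls so far, there was no pull in the previous $H$ rounds, and $t+H\le\min(e,T)$.
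> 3. When the return of a pull arrives, update BASE with $(a_t,(1-\gamma)\bar G_t)$. Discard all other returns.
> 4. If the block ends with fewer than $K$ pulls, *restart*: take a fresh copy of BASE and double $B$.

A *stage* is the lifetime of one copy. Stage $j\ge0$ has block length $B_j=2^jK(H+1)$. A block is *full* if it ends by round $T$ and has $K$ pulls. Only the last block of a stage can fail to be full.

## 5 Regret Analysis

We (1) reduce the regret to advantages at a single state, (2) compare returns with action values, and (3) bound the block lengths. The theorem then follows by averaging within blocks.

### 5.1 Global to Local

Let $g_t(s)=Q_t(s,\pi^*(s))-V_t(s)$ be the advantage of the optimal action.

**Lemma 2.** $\displaystyle \mathbb E\,\mathrm{Regret}(T)\le\frac S{1-\gamma}\max_s\ \mathbb E\sum_{t=1}^Tg_t(s).$

*Proof.* The Bellman equations give $V^*-V_t=g_t+\gamma P^{\pi^*}(V^*-V_t)$. Hence $D=\max_s\mathbb E\sum_t(V^*-V_t)(s)$ satisfies $D\le\max_s\mathbb E\sum_tg_t(s)+\gamma D$. Since $V^*-V_t\ge0$ in every state, the expected regret is at most $SD$. ∎

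### 5.2 Returns and Values

**Lemma 3.** *Fix a policy $\pi$ and a starting pair $(s_0,a_0)$. Suppose that each $a_i$, $1\le i\le H$, is drawn from a history-dependent distribution within $\ell_1$ distance $\delta$ of $\pi(\cdot|s_i)$. Then*

$$\big|\mathbb E\,\bar G_0-Q^\pi(s_0,a_0)\big|\le\frac\delta{(1-\gamma)^2}+\frac1{\sqrt T}.$$

*Proof.* Substituting $\mathbb E\,r_i=\mathbb E[Q^\pi(s_i,a_i)-\gamma V^\pi(s_{i+1})]$ gives

$$\mathbb E\,\bar G_0-Q^\pi(s_0,a_0)=\sum_{i=1}^H\gamma^i\,\mathbb E\big[Q^\pi(s_i,a_i)-V^\pi(s_i)\big]-\gamma^{H+1}\mathbb E\,V^\pi(s_{H+1}).$$

Each expectation in the sum has absolute value at most $\delta/(1-\gamma)$. The last term has absolute value at most $1/\sqrt T$. ∎

### 5.3 Block Lengths

This is the only place where the assumptions are used.

**Lemma 4.** *Fix $s$, and let $\Lambda$ be the sum of $B_j$ over its stages that begin by round $T$. Then $\mathbb E\Lambda=O\big((KH+\tau)\log T/\beta\big)$.*

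*Proof.* Let $\pi$ minimize $\mu^\pi(s)$ among deterministic policies, and put $h=\sum_{i\ge0}\big((P^\pi)^i\mathbf 1_s-\mu^\pi(s)\big)$. By Assumption 2 the series converges, and $\max h-\min h\le\sum_ie^{-i/\tau}\le2\tau$. For all states $x$ and actions $a$,

$$\mathbf 1_s(x)+\sum_{x'}P(x'|x,a)h(x')-h(x)\ \ge\ \mu^\pi(s). \tag{3}$$

Indeed, equality holds when $a=\pi(x)$. If (3) failed at $(x,a)$, change $\pi$ to play $a$ at $x$, and call the result $\pi'$. Averaging the left side under $\pi'$ and $\mu^{\pi'}>0$ would give $\mu^{\pi'}(s)<\mu^\pi(s)$, a contradiction.

By (3), $\sum_{i\le n}\mathbf 1_s(s_i)+h(s_{n+1})-\beta n$ is a submartingale, however the actions are chosen. Let $M=K(H+1)$. By optional stopping, from any history the expected time to make $M$ visits to $s$ is at most $(M+2\tau)/\beta$. By Markov's inequality, the next $W=\lceil2(M+2\tau)/\beta\rceil$ rounds contain $M$ visits with conditional probability at least $1/2$. A union bound shows that, with probability at least $1-1/T$, every window of $W\lceil2\log_2T\rceil$ rounds in $[1,T]$ contains $M$ visits.

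A pull prevents at most $H$ later visits from being pulls. So on this event no block of length at least $B^*=H+W\lceil2\log_2T\rceil$ causes a restart, and $\Lambda\le4B^*$. In all cases $\Lambda\le\max(B_0,4T)$. Thus $\mathbb E\Lambda\le4B^*+4$. ∎

### 5.4 Main Theorem

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let BASE have regret $R_T$ and rate $c_T$. Then MAIN with the paced wrapper satisfies*

$$\mathbb E\,\mathrm{Regret}(T)=O\left(\frac{H^2S\log T}{(1-\gamma)\beta}\big(R_T+\sqrt T\big)+\frac{\tau H^2S^2\log^2T}{(1-\gamma)^2\beta}\,c_TT\right).$$

*In particular, $R_T=\tilde O(f(A)\sqrt T)$ gives (2), and hence (1).*

*Proof.* Fix a state $s$. For a pull $t$ of $s$, let $U_t(a)$ be the expectation of $\bar G_t$ given $\mathcal F_t$ when $a$ is played in round $t$. Put

$$\rho_t=U_t(\pi^*(s))-\langle\pi_t(\cdot|s),U_t\rangle .$$

**1. One stage.** Given the history at its start, a stage is a bandit game for its copy of BASE. The adversary simulates the rest of the system up to the next pull $t$. For each action $a$, it samples a continuation through round $t+H$ with $a_t=a$, and sets $y(a)=(1-\gamma)\bar G_t$ on that continuation. It can do so because BASE's distribution stays fixed until the return arrives. It then keeps the continuation for the action that BASE draws. Therefore

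$$\mathbb E\sum_{\text{pulls }t\text{ of stage }j}\rho_t\ \le\ \frac{R_T}{1-\gamma}\,\Pr(\text{stage }j\text{ begins by round }T). \tag{4}$$

**2. Policy movement.** Let $\delta_t=c_T+2$ if some state restarts at the end of round $t$, and let $\delta_t=c_T$ otherwise. Then $\|\pi_{t+1}-\pi_t\|\le\delta_t$. Each state restarts at most $\log_2T$ times, so $\sum_{t\le T}\delta_t\le C$. The last $H$ rounds of a block contain no pulls, so $\delta_t$ is determined by $s_1,\dots,s_{t-H}$.

**3. One block.** Fix a realized trajectory and a full block $I$ of $s$ with length $B$. Write $\delta_I=\sum_{i\in I}\delta_i$. Let $t\in I$ be a pull, let $u\in I$ be any round, and regard the realized $\pi_u$ as a fixed policy.

By Step 2, the values $\delta_t,\dots,\delta_{t+H-1}$ are the same on every continuation of $\mathcal F_t$. On every continuation, the next $H$ policies are thus within $\delta_I$ of $\pi_t$, and within $2\delta_I$ of $\pi_u$. Lemma 3 gives $|U_t(a)-Q_u(s,a)|\le2\delta_I/(1-\gamma)^2+1/\sqrt T$ for all $a$. Since also $\|\pi_t-\pi_u\|\le\delta_I$,

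$$g_u(s)\le\rho_t+\frac{5\delta_I}{(1-\gamma)^2}+\frac2{\sqrt T}.$$

Average over the $K$ pulls $t$ and sum over the $B$ rounds $u$:

$$\sum_{u\in I}g_u(s)-\frac BK\sum_{\text{pulls }t\in I}\rho_t\ \le\ \frac{5B\delta_I}{(1-\gamma)^2}+\frac{2B}{\sqrt T}. \tag{5}$$

For a block that is not full, cut off at round $T$ if necessary, the left side is at most $2B/(1-\gamma)$. This is because $|g_u(s)|$ and $|\rho_t|$ are at most $1/(1-\gamma)$.

**4. All blocks.** Throughout stage $j$, the weight of $\rho_t$ is the deterministic constant $B_j/K$, so (4) applies. Sum Step 3 over the blocks, using $B\le\Lambda$, $\sum_I\delta_I\le C$, and the fact that each stage has at most one block that is not full:

$$\mathbb E\sum_{u=1}^Tg_u(s)\le\mathbb E\Lambda\cdot\left(\frac{R_T}{K(1-\gamma)}+\frac{5C}{(1-\gamma)^2}+\frac2{1-\gamma}\right)+2\sqrt T.$$

By the choice of $K$ and since $C\ge2$, the bracket is at most $7C/(1-\gamma)^2$. Also $KC\le C+(1-\gamma)R_T$. Lemmas 2 and 4 now yield

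$$\mathbb E\,\mathrm{Regret}(T)=O\left(\frac{S\log T}{(1-\gamma)^2\beta}\Big(HR_T+\frac{(H+\tau)C}{1-\gamma}\Big)+\frac{S\sqrt T}{1-\gamma}\right). \tag{6}$$

**5. The stated form.** From $1-H(1-\gamma)\le\gamma^H\le1-\gamma$ we get $1/(1-\gamma)\le2H$. Also $H+\tau\le2H\tau$. If $c_TT\ge1$, then $C\le3Sc_TT\log_2T$, and (6) gives the claim.

If $c_TT<1$, the claim is trivial. For $A=1$ the regret is zero. For $A\ge2$, consider an adversary that rewards only one action, whose initial probability is at most $1/2$. This shows $R_T\ge T/2-c_TT^2/4\ge T/4$, while $\mathrm{Regret}(T)\le T/(1-\gamma)$ always. ∎

## 6 Case Study: Exp3

Take the loss-based form of Exp3 (Auer et al., 2002). It starts from the uniform distribution, multiplies the probability of the played action by $\exp\big(-\eta(1-y_k(a_k))/p_k(a_k)\big)$, and renormalizes. With $\eta=\sqrt{2\ln A/(AT)}$, it has regret $R_T=\sqrt{2AT\ln A}$ in the sense of Section 3.3 (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

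Since $1-e^{-x}\le x$, the played action loses probability at most $\eta$, and no other action loses any. So Exp3 has rate $c_T=2\eta$.

**Corollary 6.** *Under Assumptions 1 and 2, MAIN with the paced wrapper and Exp3 has expected regret*

$$\tilde O\left(\frac{H^2S}{(1-\gamma)\beta}\Big(\sqrt A+\frac{\tau S}{(1-\gamma)\sqrt A}\Big)\sqrt T\right).$$

## 7 Conclusion

When each bandit learns at a steady pace, its own regret is a rescaled sample of the advantages that determine the MDP regret. The reduction then becomes an averaging argument. With the round-robin wrapper the black-box guarantee fails.

Our counterexample uses a purpose-built BASE. It does not decide whether (1) holds for Exp3 in particular with the round-robin wrapper. The paced wrapper sets $K$ from $R_T$ and $c_T$, which are properties of BASE, and it discards some returns. We have not tried to optimize the dependence on $S$ or $H$.

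## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- M. Jonckheere, C. Mignacco and G. Stoltz. Policy optimization via Adv2: Adversarial learning on advantage functions. arXiv:2310.16473, 2023.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- C. Ju and G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025.
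- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- I. Kash, L. Reyzin and Z. Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. *ALT*, 2024. arXiv:2205.09056.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 2002.
- B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *Knowl. Eng. Rev.*, 2017.
- G. Neu, A. György, C. Szepesvári and A. Antos. Online Markov decision processes under bandit feedback. *NeurIPS*, 2010.
- O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 2002.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.

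## Appendix A. Proof of Proposition 1 (A Hard Instance)

We build a cycle of suboptimal policies along which every action has negative visit-weighted advantage on average. BASE follows this cycle unless it detects regret. Asymptotics are as $T\to\infty$, and constants may depend on the fixed MDP and cycle.

### A.1 The MDP and the Cycle

The states are $\pm1$, and $\gamma=1/2$. There are three *moves* $b\in\{+1,0,-1\}$, with

$$P(s'|s,b)=\frac{1+(1-\epsilon)bs'}2,\qquad r(s,0)=1,\quad r(s,s)=0.9,\quad r(s,-s)=0.$$

An *action* is one of the nine pairs of moves $a=(a[+1],a[-1])$, and state $s$ executes $a[s]$. This lets a single BASE serve both states. Every transition probability lies in $[\epsilon/2,1-\epsilon/2]$, so Assumptions 1 and 2 hold with $\beta=\epsilon/2$ and $\tau=1/\epsilon$. We have $V^*\equiv2$, and a nonzero move loses at least $0.1$ in value, whatever is played afterwards.

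Let $\theta$ be a distribution over moves, used in both states. The next state then has a law $\mu_\theta$ that does not depend on the current state. Define

$$F_\theta(s,b)=\mu_\theta(s)\big(Q^\theta(s,b)-V^\theta(s)\big).$$

At $\epsilon=0$, direct calculation gives the following for either state $s$.

| $\theta$ plays | $\mu_\theta(s)$ | $V^\theta(s)$ | $V^\theta(-s)$ | $F_\theta(s,s)$ | $F_\theta(s,0)$ | $F_\theta(s,-s)$ |
|---|---|---|---|---|---|---|
| $s$ | $1$ | $1.8$ | $0.9$ | $0$ | $-0.125$ | $-1.35$ |
| $0$ | $1/2$ | $2$ | $2$ | $-0.05$ | $0$ | $-0.5$ |
| $-s$ | $0$ | $0.9$ | $1.8$ | $0$ | $0$ | $0$ |

Each of the last three columns has a negative sum, and $F$ is continuous in $(\epsilon,\theta)$. We can therefore fix $\epsilon>0$ and a 1-periodic Lipschitz path $\theta(u)$ in the interior of the simplex such that

$$\int_0^1F_{\theta(u)}(s,b)\,du<0\qquad\text{for all }s,b. \tag{7}$$

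It suffices to take $\epsilon$ small and to let the path spend nearly a third of its period close to each vertex.

### A.2 The Bandit Algorithm

Put $L=\lceil\sqrt T\log^2T\rceil$, and define

$$n_s(u)=L\int_0^u\mu_{\theta(v)}(s)\,dv,\qquad q_s(n)=\theta\big(n_s^{-1}(n)\big).$$

The slope of $n_s$ is at least $L\epsilon/2$, so $q_s$ is $O(1/L)$-Lipschitz. After $n$ plays, BASE uses the *script* $p_{n+1}=q_{+1}(n)\otimes q_{-1}(n)$. All its probabilities are bounded below by a positive constant. For each action $a$, BASE maintains

$$Z(a)=\sum_ky_k(a_k)\left(\frac{\mathbf 1\{a_k=a\}}{p_k(a)}-1\right).$$

If some $Z(a)$ exceeds $L\log T$, BASE raises an *alarm*. It then moves linearly to the uniform distribution over $\lceil\sqrt T\rceil$ plays, and runs Exp3 afterwards.

The rate is $O(1/\sqrt T)$. The increments of $Z(a)$ are bounded and have the same conditional means as $y_k(a)-y_k(a_k)$. By optional stopping, the expected regret against $a$ up to the alarm, or the end of the game, is at most $L\log T+O(1)$. The remaining plays add $O(\sqrt T)$. Hence $R_T=O(\sqrt T\log^3T)$ against adaptive adversaries, and so against oblivious ones too.

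As long as there is no alarm, a nonzero move has probability bounded below by a constant, so each round adds $\Omega(1)$ to the MDP regret. This holds whether $V_t$ is evaluated in the original MDP or in KRY's augmented one.

It remains to show that with probability $1-o(1)$ no copy raises an alarm. We analyze the process in which all copies follow the script forever, which agrees with the true process until the first alarm.

### A.3 The Copies Stay Synchronized

Let $m=H+1=O(\log T)$, $u_t=t/(mL)$ and $D=\sqrt T\log T$. For $h\in\mathbb Z_m$, let $N_{s,h}(t)$ count the rounds $i<t$ with $i\equiv h \pmod m$ and $s_i=s$. This is the number of plays made by copy $h$ of state $s$. We claim that, with probability $1-o(1)$,

$$N_{s,h}(t)=n_s(u_t)+O(D)\qquad\text{for all }s,\ h\text{ and }t\le T. \tag{8}$$

Put $\Phi_s(x)=\int_0^x\mu_{q_s(n)}(+1)\,dn$. Play number $n+1$ of a copy at state $s$ leads to state $+1$ with conditional probability $\mu_{q_s(n)}(+1)$. Replacing the sum of these probabilities by the integral costs $O(T/L)=O(D)$. Azuma's inequality and a union bound therefore give, with probability $1-o(1)$, for all $h$ and $t\le T$,

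$$N_{+1,h+1}(t)=\sum_s\Phi_s\big(N_{s,h}(t)\big)+O(D).$$

The substitution $n=n_s(v)$ shows that the intended counts solve this equation exactly:

$$n_{+1}(u)=\sum_s\Phi_s\big(n_s(u)\big).$$

Fix $t$, and let $e_h=N_{+1,h}(t)-n_{+1}(u_t)$. Both $\sum_sN_{s,h}(t)$ and $\sum_sn_s(u_t)$ equal $t/m+O(1)$, so the error at state $-1$ is $-e_h+O(1)$. The slopes of both functions $\Phi_s$ lie in $[\epsilon/2,1-\epsilon/2]$. Subtracting the two equations gives

$$|e_{h+1}|\le(1-\epsilon)|e_h|+O(D).$$

Taking the maximum over $h\in\mathbb Z_m$ proves (8).

### A.4 No Alarm is Raised

Fix $s$, $h$ and $a$. The statistic $Z(a)$ of copy $h$ at state $s$ is a partial sum, over rounds $i\equiv h\pmod m$, of the bounded variables

$$X_i=\mathbf 1\{s_i=s\}\,\frac{\bar G_i}2\left(\frac{\mathbf 1\{a_i=a\}}{\pi_i(a|s)}-1\right).$$

Suppose the estimate in (8) holds at time $i-1$, which is an $\mathcal F_{i-1}$-measurable event. Each count changes by at most 2 during rounds $i-1,\dots,i+H$. So on every continuation, all move distributions used in these rounds are within $O(D/L)=o(1)$ of $\theta(u_i)$. In particular, $\Pr(s_i=s\mid\mathcal F_{i-1})=\mu_{\theta(u_i)}(s)+o(1)$. Moreover,

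$$\mathbb E[X_i\mid\mathcal F_i]=\tfrac12\mathbf 1\{s_i=s\}\big(\mathbb E[\bar G_i\mid\mathcal F_i,a_i=a]-\mathbb E[\bar G_i\mid\mathcal F_i]\big).$$

Applying Lemma 3 to the moves, we obtain, uniformly in $i\ge2$,

$$\mathbb E[X_i\mid\mathcal F_{i-1}]=\tfrac12F_{\theta(u_i)}(s,a[s])+o(1).$$

Along $i\equiv h\pmod m$, the phase $u_i$ advances in steps of $1/L$. Any $L$ consecutive conditional means thus form a Riemann sum over one period. By (7), their total is negative for large $T$. On the event (8), every partial sum of the conditional means is therefore at most $O(L)$. The possible term $i=1$ contributes $O(1)$.

Finally, $X_i$ is $\mathcal F_{i+m}$-measurable, and $i+m\le i+2m-1$. Hence the variables $X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]$ are martingale differences along each residue class modulo $2m$. By Azuma's inequality and a union bound, with probability $1-o(1)$ all their partial sums are $O(D)$, for all $s$, $h$ and $a$.

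So with probability $1-o(1)$, every statistic stays below $O(L+D)<L\log T$, and no alarm is raised. Thus $\mathbb E\,\mathrm{Regret}(T)=\Omega(T)$. ∎
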